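\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{NP Decision Procedures for Quasiconvex Polynomial and Linear Arithmetic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NP Decision Procedures for Quasiconvex Polynomial Constraints}
\institute{}
\maketitle

\begin{abstract}
We study conjunctions, over the non-negative integers, of a linear system and polynomial inequalities that are either all of the form $f\le 0$ or all of the form $f\ge 0$. Each $f$ is promised to be quasiconvex on $\R^n$ and written as an arithmetic term, or convex on the non-negative orthant and written as a list of monomials with binary exponents. We show that satisfiability is NP-complete in both cases, with no bound on the degree, the dimension or the number of inequalities. This removes the fixed-degree hypothesis from a 1980 theorem of Tarasov and Khachiyan, extends that theorem to quasiconvex polynomials, and gives its reverse convex counterpart. The main tool is a normal form of polynomial size for the sublevel sets of such polynomials. It also shows that a quasiconvex polynomial, given by a term and bounded below on the real or integer points of a rational polyhedron, has a minimiser of singly exponential norm.
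\end{abstract}

\section{Introduction}

Decision procedures for sets with cardinalities, and for many counting logics, rely on the fact that linear integer arithmetic is in NP. Their extensions to functions of several arguments produce polynomial inequalities, so one wants to know which of these can be added without leaving NP. Raya, Hamza and Kun\v{c}ak \cite{rhk} showed that one may add any number of atoms $x\ge y^k$, or any number of atoms $x\le y^k$. They proposed the study of larger convex and non-convex classes. We show that the polynomials $y^k-x$ can be replaced by arbitrary quasiconvex ones.

\smallskip\noindent\textbf{Quasiconvex constraints.}
A function is \emph{quasiconvex} if all its sublevel sets are convex. Convex functions are quasiconvex, and so is $(y^2-x)^3$. We call an integer polynomial \emph{admissible} if it is of one of two kinds:
\begin{itemize}
\item[(Q)] quasiconvex on $\R^n$ and given by an arithmetic term;
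\item[(C)] convex on the non-negative orthant and given by a list of monomials with binary exponents.
\end{itemize}
Admissibility is a promise on the input, since convexity is NP-hard to recognise \cite{aopt}. We prove that linear arithmetic over $\N$ remains in NP when extended by atoms $f\le0$ with $f$ admissible (Theorem~\ref{thm:convex}). The same holds for the extension by atoms $f\ge 0$ (Theorem~\ref{thm:reverse}). The two NP bounds of \cite{rhk} are the case $f=y^k-x$.

\smallskip\noindent\textbf{Convex systems.}
Tarasov and Khachiyan \cite{tk} proved NP membership for convex polynomial inequalities of fixed degree. Quasiconvex systems were studied by Bank and Mandel \cite{bm}, and they are the usual setting for Lenstra-type algorithms with polynomial constraints \cite{heinz,hk}. Those algorithms run in polynomial time in fixed dimension. In variable dimension, the solution bound of Bank et al.\ \cite{bhkms} has exponentially many bits, and repeated squaring shows that this cannot be avoided. Our certificate therefore consists of a point and a list of directions.

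The closest recent work is that of Slot, Steurer and Wiedmer \cite{ssw}. They bound a convex polynomial from below by a quadratic of polynomial size, modulo its directions of linearity, and deduce a bound on its real minimisers over a polyhedron. Our treatment of kind (C) adapts their idea to the orthant and to binary exponents. Kind (Q) needs another method, because $(y^2-x)^3$ has no quadratic lower bound. We use Minkowski's theorems and the fact that the polynomial takes integer values at integer points.

\smallskip\noindent\textbf{Reverse convex systems.}
Atoms $f\ge0$ remove convex sets from a polyhedron. Systems with a single quadratic inequality are in NP by \cite{ddm}, and fixed dimension is studied in \cite{hg}. For arbitrarily many non-linear atoms in variable dimension, we know of no earlier NP bound for reverse convex polynomial systems beyond the monomials of \cite{rhk}. Our proof develops the truncation argument of that paper. It also applies to any fixed family of closed convex semialgebraic sets with rational polyhedral recession cones.

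\smallskip\noindent\textbf{Where NP ends.}
The two directions cannot be mixed, since together they define squaring. The promise cannot be dropped either. Atoms $x\le yz$ were conjectured in \cite{gmwk} to preserve NP, but Cantone \cite{cantone} has shown that they lead to NEXPTIME-completeness. By our results, atoms $x\le y^2+yz+z^2$ do preserve NP.

\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:background} fixes the definitions and proves the normal form, which is the main technical step. Sections~\ref{sec:convex} and~\ref{sec:reverse} give the two procedures. Section~\ref{sec:size} derives bounds on solutions and a dichotomy for quadratic forms. Section~\ref{sec:logic} treats sets with cardinalities, and Section~\ref{sec:conclusion} concludes.

\section{Background and Normal Form}\label{sec:background}

\subsection{Basic definitions and facts}

\noindent\textbf{Families of constraints.}
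An \emph{arithmetic term} is built from variables and binary integer constants using $+$, $-$ and $\times$. Lists of monomials with unary exponents are a special case. The \emph{height} of a polynomial is the sum of the absolute values of its coefficients. A term of length $L$ has degree at most $L$ and height $2^{O(L)}$.

\begin{definition}
Let $A$ be an integer matrix, $b$ an integer vector and $f_1,\dots,f_m$ admissible polynomials in $n$ variables. A \emph{convex constraint} is a conjunction
\[
x\ge0\ \wedge\ Ax\le b\ \wedge\ f_1(x)\le0\ \wedge\dots\wedge\ f_m(x)\le 0 .
\]
A \emph{reverse convex constraint} has the atoms $f_i(x)>0$ instead. A constraint is \emph{satisfiable} if it has a solution in $\N^n$.
\end{definition}

On integer points, $f\ge0$ is equivalent to $f+1>0$. Variables over $\Z$ can be handled by guessing their signs, provided the polynomials of kind (C) are convex on all of $\R^n$. Membership in NP means that some polynomial-time verifier is correct on every input that satisfies the promise.

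We write $L$ for the length of the input and $\|\cdot\|$ for the Euclidean norm. A number, vector or matrix is \emph{small} if its entries are at most $2^{p(L)}$ in absolute value, for a polynomial $p$ that does not depend on the input.

\smallskip\noindent\textbf{Polyhedra.}
The next lemma is standard \cite[Chapters 7, 10 and 17]{schrijver}.

\begin{lemma}\label{lem:poly}
Let $A$, $b$ and a row vector $\ell$ have integer entries of absolute value at most $G\ge1$. Put $\Delta=n!\,G^n$ and $P=\{x\in\R^n : x\ge 0,\ Ax\le b\}$.
\begin{enumerate}
\item The cone $R=\{v : v\ge0,\ Av\le0\}$ is generated by integer vectors with entries at most $\Delta$.
\item Every $x\in P$ can be written as $a+\sum_{j=1}^n\alpha_jr_j$, where $\alpha_j\in\N$, $r_j\in R\cap\N^n$, $\|r_j\|_\infty\le\Delta$, $a\in P$ and $\|a\|_\infty\le(n+1)\Delta$.
\item If $Av\le0$ implies $\ell v\le0$, then $\ell$ is a combination of at most $n$ rows of $A$ with coefficients in $[0,\Delta]$.
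\end{enumerate}
\end{lemma}

For item 2, write $x$ as a convex combination of vertices plus a non-negative combination of $n$ generators, and move the fractional parts of the latter into $a$. Note that $x-a$ is an integer vector even if $x$ is not.

\smallskip\noindent\textbf{Convex sets and lattices.}
If a closed convex set $C$ contains $x+tv$ for some $x$ and all large $t$, then $C+tv\subseteq C$ for all $t\ge0$. Such \emph{recession directions} $v$ form a closed convex cone \cite[Section 8]{rock}.

We use both theorems of Minkowski \cite{cassels}, for a lattice $\Gamma$ of rank $m$.
\begin{itemize}
\item A symmetric convex body in the span of $\Gamma$ whose interior contains no non-zero lattice point has volume at most $2^m\det\Gamma$.
\item $\Gamma$ contains $m$ independent vectors whose lengths have product at most $m!\det\Gamma$.
\end{itemize}
Every sublattice of $\Z^n$ has determinant at least $1$.

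\subsection{Normal Form of Constraints}

The normal form says that a sublevel set looks like a paraboloid around a rational axis.

\begin{definition}
Let $G\ge1$ and $0<\delta\le 1/2$. A \emph{normal form} of $f$ with parameters $G,\delta$ consists of an integer matrix $B$ and an integer row vector $\ell$, with entries of absolute value at most $G$, such that for all $x,v\in\R^n$:
\begin{itemize}
\item[(N1)] if $Bv=0$ and $\ell v\ge0$, then $f(x+v)\le f(x)$;
\item[(N2)] if $Bv=0$ and $\ell v>0$, then $f(x+tv)\to-\infty$ as $t\to+\infty$;
\item[(N3)] if $x\ge0$ and $f(x)\le0$, then $\ell x\ge-G$ and $\|Bx\|_\infty\le G(1+|\ell x|)^{1-\delta}$.
\end{itemize}
\end{definition}

These properties persist when $G$ increases or $\delta$ decreases, so several polynomials can share their parameters. By (N1), $f(x)$ depends only on $Bx$ and $\ell x$.

\begin{theorem}\label{thm:normal}
Every admissible polynomial $f$ of length $L$ has a normal form in which $\log G$ and $1/\delta$ are polynomially bounded in $L$. Moreover, given only $f$, one can perform the following tests in polynomial time:
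\begin{itemize}
\item[(T1)] for $v\in\Z^n$, decide whether $Bv=0$ and, if so, find the sign of $\ell v$;
\item[(T2)] for $x\in\N^n$, decide whether $f(x)\le0$.
\end{itemize}
\end{theorem}

The next two subsections prove the theorem for the two kinds. In both, $d\ge2$ bounds the degree of $f$ and $H\ge1$ bounds its height.

\subsection{Quasiconvex polynomials}

The qualitative facts in Lemma~\ref{lem:line} and in Steps 1 and 2 below are known in essence; see \cite{bm} and the discussion of homogeneous and odd-degree quasiconvex polynomials in \cite{aopt}. We reprove them in the form we need. The new content lies in the estimates of Steps 3 and 5.

\begin{lemma}\label{lem:line}
Let $f$ be a quasiconvex polynomial on a finite-dimensional real vector space.
\begin{enumerate}
\item If $t\mapsto f(x+tv)$ has degree $j\ge1$, then it tends to $+\infty$ like $|t|^j$ in at least one direction.
\item If $f$ is constant on a line, then it is constant on every parallel line.
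\end{enumerate}
\end{lemma}
\begin{proof}
If item 1 fails, the restriction tends to $-\infty$ in both directions, which contradicts quasiconvexity. For item 2, take a sublevel set containing the given line and a point $x$. It contains the parallel line through $x$, so $f$ is constant there by item 1.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:normal} for kind (Q).}
Let $F_j$ be the homogeneous part of $f$ of degree $j$, so that $f(tv)=\sum_jF_j(v)t^j$. For $0\le j\le d$ put
\[
U_j=\{v\in\R^n : F_i(v)=0\text{ for all }i>j\}.
\]

\smallskip\noindent\emph{Step 1: the sets $U_j$ are rational subspaces.}
They are closed under scaling. If $v,w\in U_j$, then
\[
f(t(v+w))\le\max\{f(2tv),f(2tw)\}\le c\,(1+|t|)^j
\]
for some $c$ and all real $t$. So $v+w\in U_j$ by Lemma~\ref{lem:line}(1).

Let $j\ge1$. On $U_j$, the form $F_j$ is the pointwise limit of the quasiconvex functions $v\mapsto t^{-j}f(tv)$ as $t\to+\infty$, so it is quasiconvex there. Its zero set in $U_j$ is $U_{j-1}$. By Lemma~\ref{lem:line}(2),
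\begin{equation}\label{eq:inv}
F_j(v+w)=F_j(v)\qquad(v\in U_j,\ w\in U_{j-1}).
\end{equation}
Conversely, if $F_j$ is invariant on $U_j$ in a direction $w\in U_j$, then $F_j(w)=F_j(0)=0$. Hence $U_{j-1}$ consists of those $w\in U_j$ for which the directional derivative $\partial_wF_j$ vanishes identically on $U_j$. In a rational basis of $U_j$ this is a linear system with rational coefficients. Rationality follows by descending induction from $U_d=\R^n$.

Put $W_j=U_j\cap U_{j-1}^\perp$. Then $\R^n=U_0\oplus W_1\oplus\dots\oplus W_d$ is an orthogonal sum. By Lemma~\ref{lem:line}(2), $f$ is invariant under translation by $U_0$.

\smallskip\noindent\emph{Step 2: at most one odd degree occurs, and it is the lowest.}
Suppose that $j$ is even. Then $0=F_j(0)\le\max\{F_j(z),F_j(-z)\}=F_j(z)$ on $W_j$, with equality only at $z=0$. The set $\{z\in W_j:F_j(z)\le1\}$ is convex, so $N_j=|F_j|^{1/j}$ is a norm on $W_j$.

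Suppose that $k$ is odd and $W_k\ne0$. The function $F_k$ is odd and has no zero on $W_k\setminus\{0\}$, so this set is disconnected. Thus $W_k$ is a line, and $N_k=|F_k|^{1/k}$ is again a norm. Let $r\in W_k$ be the unit vector with $F_k(r)<0$.

Take $w\in U_{k-1}$. By (\ref{eq:inv}), $f(t(r+sw))\to-\infty$ as $t\to+\infty$, for every real $s$. So each $r+sw$ is a recession direction of $\{f\le f(0)\}$. Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $w$ and $-w$ are recession directions too. Then $f$ is bounded above on $\R w$, and $w\in U_0$. We conclude that $W_j=0$ for $1\le j<k$. In particular there is at most one odd $k$ with $W_k\neq0$. We call it the \emph{odd index}.

\smallskip\noindent\emph{Step 3: the subspaces have small bases and the norms are not too small.}
Let $\Lambda_j=U_j\cap\Z^n$, and let $\Gamma_j$ be the orthogonal projection of $\Lambda_j$ to $W_j$. By Step 1 these lattices span $U_j$ and $W_j$, and
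\[
\det\Lambda_j=\det\Lambda_{j-1}\cdot\det\Gamma_j ,
\]
where the zero lattice has determinant $1$.

Suppose that $m=\dim W_j\ge1$. By (\ref{eq:inv}), $F_j$ takes non-zero integer values on $\Gamma_j\setminus\{0\}$. So the unit ball $K$ of $N_j$ has no non-zero point of $\Gamma_j$ in its interior. On the other hand, $N_j(z)\le H\|z\|$. Given a non-zero $z\in K$, choose an orthonormal basis $e_2,\dots,e_m$ of $W_j\cap z^\perp$. Then $K$ contains the convex hull of $\pm z,\pm e_2/H,\dots,\pm e_m/H$, whose volume is $2^m\|z\|/(m!\,H^{m-1})$. Minkowski's first theorem gives
\begin{equation}\label{eq:mink}
\|z\|\le m!\,H^{m-1}\det\Gamma_j\qquad(z\in K).
\end{equation}

Taking $\|z\|=1/H$ yields $\det\Gamma_j\ge(nH)^{-m}$. Since $1=\det\Z^n=\det\Lambda_j\prod_{i>j}\det\Gamma_i$, we obtain
\[
\det\Lambda_j\le(nH)^n\qquad\text{and}\qquad\det\Gamma_j\le\det\Lambda_j\le(nH)^n .
\]
Put $Q=(nH)^{2n}$. A second use of (\ref{eq:mink}) gives $\|z\|\le Q$ on $K$, that is,
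\begin{equation}\label{eq:lower}
|F_j(z)|\ge(\|z\|/Q)^j\qquad(z\in W_j).
\end{equation}
Non-zero integer vectors have length at least $1$. By Minkowski's second theorem, each $U_j$ therefore has a basis of integer vectors of length at most $Q$.

\smallskip\noindent\emph{Step 4: choice of $B$ and $\ell$.}
If there is an odd index $k$, put $U=U_k=U_0\oplus\R r$, and let $\ell$ be an integer vector that is a positive multiple of $r$, written as a row. Otherwise put $U=U_0$ and $\ell=0$. Let $B$ be an integer matrix with kernel $U$. By Step 3 and Cramer's rule, $B$ and $\ell$ can be chosen small.

Let $v\in U$. If $\ell v=0$, then $v\in U_0$ and $f(x+v)=f(x)$. If $\ell v>0$, then $f(tv)$ has odd degree and a negative leading coefficient. So $v$ is a recession direction of every sublevel set, which proves (N1). The polynomial $t\mapsto f(x+tv)$ is then non-increasing, and it is not constant by Lemma~\ref{lem:line}(2). This proves (N2).

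For (T1), compute the univariate polynomial $f(tv)$ from the term. We have $Bv\ne0$ exactly when its degree is even and positive. If it is constant, then $\ell v=0$. If its degree is odd, the sign of $\ell v$ is opposite to that of its leading coefficient. Test (T2) is evaluation of the term.

\smallskip\noindent\emph{Step 5: proof of (N3).}
Let $f(x)\le0$. The values $f(x)$, $Bx$ and $\ell x$ are invariant under $U_0$, so we may assume that $x=x_1+\dots+x_d$ with $x_j\in W_j$. Write $x_k=ur$ if there is an odd index, and put $u=0$ otherwise. Define
\[
\Theta=\big(3H(dQ)^d\big)^d,\qquad w_0(t)=1,\qquad w_j(t)=(t\|x_j\|)^j\quad(1\le j\le d).
\]

We first shrink $x$ until one component dominates. Consider the values $t=\Theta^{-3q}$ for $q=0,\dots,d^2$. If $i<j$ and $w_i,w_j$ are not identically zero, the ratio $w_j/w_i$ is divided by at least $\Theta^3$ whenever $q$ increases by one. It therefore lies in $[1/\Theta,\Theta]$ for at most one $q$. There are at most $d^2$ pairs, so there are $t\in[\Theta^{-3d^2},1]$ and an index $j$ with
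\[
w:=w_j(t)>\Theta\,w_i(t)\qquad\text{for all }i\ne j,\ 0\le i\le d .
\]

Suppose that $j\ge1$ and $F_j(x_j)>0$. The point $z=tx_j/d$ is the average of the $d$ points $tx$ and $-tx_i$, where $1\le i\le d$ and $i\ne j$. We have $f(tx)\le\max\{f(0),f(x)\}\le H$. Since $x_i\in U_i$, we also have $f(-tx_i)\le H\max\{1,w_i(t)\}$. Quasiconvexity gives
\[
f(z)\le Hw/\Theta .
\]
On the other hand, $z\in W_j$, $\|z\|=w^{1/j}/d$ and $w>\Theta$. By (\ref{eq:lower}),
\[
f(z)\ \ge\ F_j(z)-H\max\{1,\|z\|\}^{j-1}\ \ge\ \frac{w}{(dQ)^d}-Hw\,\Theta^{-1/d}.
\]
Together these give $(dQ)^{-d}\le2H\Theta^{-1/d}=\frac23(dQ)^{-d}$, which is false.

Put $G_0=\Theta^{3d^2}$, so that $1/t\le G_0$. Two cases remain.
\begin{enumerate}
\item $j=0$. Then $\|x_i\|\le G_0$ for all $i$.
\item $j\geq 1$ and $F_j(x_j)<0$. By Step 2, $j$ is the odd index $k$ and $u>0$. Every other non-zero component $x_i$ has $i>k$. From $w_i(t)\le w_k(t)$ we get $\|x_i\|\le t^{-1}(tu)^{k/i}\le G_0(1+u)^{1-1/d}$.
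\end{enumerate}
In both cases $u\ge-G_0$, and $\|x_i\|\le G_0(1+|u|)^{1-1/d}$ for all even $i$. Finally, $\ell x=\|\ell\|u$, $|u|\le|\ell x|$ and $Bx=\sum_{i\text{ even}}Bx_i$. Since $\log G_0=O(nd^4\log(2ndH))$, property (N3) holds with $\delta=1/d$ and a small $G$.\qed

\subsection{Convex polynomials with binary exponents}

Here the degree may be exponential in $L$, so even the evaluation of $f$ needs an argument. We use Markov's inequality \cite{be}: a polynomial $\phi$ of degree at most $d$ satisfies $\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|$. We also use an elementary estimate in the style of Tur\'an's power sum method \cite{turan}.

\begin{lemma}\label{lem:turan}
Let $q=\sum_\alpha c_\alpha y^\alpha$ be a real polynomial in $n$ variables, with at most $s$ monomials and degree at most $d$. Put $D=(d+1)^n$ and let $0<\varepsilon\le1/2$. If $|q|\le M$ on $[1-\varepsilon,1]^n$, then $|c_\alpha|\le M(4sD/\varepsilon)^s$ for all $\alpha$.
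\end{lemma}
\begin{proof}
The numbers $e_\alpha=\sum_i\alpha_i(d+1)^{i-1}$ are distinct and less than $D$. Put $\theta=1-\varepsilon/(sD)$ and $\mu_\alpha=\theta^{e_\alpha}$. The $\mu_\alpha$ lie in $[1/2,1]$, and any two differ by at least $\varepsilon/(2sD)$.

For $0\le h<s$, the point $y^{(h)}$ with coordinates $\theta^{h(d+1)^{i-1}}$ lies in $[1-\varepsilon,1]^n$, and $q(y^{(h)})=\sum_\beta c_\beta\mu_\beta^h$. Write $\prod_{\beta\ne\alpha}(X-\mu_\beta)=\sum_h\gamma_hX^h$. Then $\sum_h|\gamma_h|\le2^s$ and
\[
c_\alpha\prod_{\beta\ne\alpha}(\mu_\alpha-\mu_\beta)=\sum_h\gamma_h\,q(y^{(h)}).
\]
The bound follows.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:normal} for kind (C).}
Let $f$ have at most $s$ monomials. Write $f(x)=f(0)-\ell x+g(x)$, where $g$ collects the monomials of degree at least two. The polynomial $g$ is convex on the orthant, and it vanishes at $0$ together with its gradient. So $g\ge0$ on the orthant.

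Let $B$ be the matrix for which $Bv$ lists the coefficients of $\partial_vg=\sum_iv_i\partial_ig$, or a zero row if $g=0$. It has at most $ns$ rows and entries bounded by $dH$, and it is computable in polynomial time. If $Bv=0$, then $f(x+v)=f(x)-\ell v$. This gives (N1), (N2) and (T1).

Let $x\ge0$ and $f(x)\le0$, and put $M=H+|\ell x|$. Then $0\le g(x)\le H+\ell x$, so $\ell x\ge-H$. Since $g\le H$ on the unit cube, convexity gives
\begin{equation}\label{eq:hull}
0\le g\le M\quad\text{on the convex hull of }\{x\}\cup[0,1]^n .
\end{equation}

For $y\in[0,1]^n$, the Hessian $S=\nabla^2g(y)$ is positive semidefinite and has trace at most $d^2H$. Apply Markov's inequality twice to $t\mapsto g(y+t(x-y))$. This gives $(x-y)^\top S(x-y)\le4d^4M$, and hence $\|S(x-y)\|^2\le4d^6HM$. Therefore
\[
\|Sx\|\le2d^3\sqrt{HM}+d^2H\sqrt n\le3nd^3\sqrt{HM}.
\]
As a polynomial in $y$, the $i$-th entry of $Sx$ is $\partial_i\partial_xg$, which has at most $ns$ monomials. By Lemma~\ref{lem:turan} with $\varepsilon=1/2$, its coefficients are bounded by a small multiple of $\sqrt M$. The polynomial $\partial_xg$ has no constant term. So each of its coefficients occurs, multiplied by a positive integer, in some $\partial_i\partial_xg$. This proves (N3) with $\delta=1/2$.

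For (T2), let $x\in\N^n$ and put
\[
M=H+|\ell x|,\qquad X=\max\{1,\|x\|_\infty\},\qquad\eta=\frac1{2d},\qquad x'=(1-\eta)x+\eta(1,\dots,1).
\]
Suppose that $f(x)\le0$. For $y\in[1-\eta/X,1]^n$, the point $(x'_1y_1,\dots,x'_ny_n)$ lies in $(1-\eta)x+\eta[0,1]^n$, where (\ref{eq:hull}) applies. Lemma~\ref{lem:turan} shows that every monomial of $g$ satisfies $(x')^\alpha\le M(8sdDX)^s$. Since $(1-\eta)^d\ge1/2$, we get
\[
x^\alpha\le Y:=2M(8sdDX)^s .
\]
The number $Y$ has polynomially many bits. We can test $x^\alpha\le Y$ in polynomial time: deal with the factors $0$ and $1$ first, and multiply the others until the product is complete or exceeds $Y$. If some monomial of $g$ exceeds $Y$, then $f(x)>0$. Otherwise we compute $f(x)$ exactly.\qed

\section{Satisfiability of Convex Constraints}\label{sec:convex}

Convex constraints need not have small solutions. As noted in \cite{rhk}, the atoms $x_1\ge2$ and $x_{i+1}\ge x_i^2$ force $x_n\ge2^{2^{n-1}}$. We follow the classical strategy of deleting atoms that can be repaired by moving along a recession direction \cite{tk,bm}. The normal form shows that what remains has a small solution whenever it has one at all.

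Fix a convex constraint $\Phi$, and normal forms $(B_i,\ell_i)$ of its polynomials from Theorem~\ref{thm:normal}. Choose common parameters $G,\delta$ such that $G$ also bounds the entries of $A$ and $b$. For $I\subseteq\{1,\dots,m\}$, let $\Phi_I$ consist of the linear part of $\Phi$ and the atoms with index in $I$. Put
\[
R(I)=\{v : v\ge0,\ Av\le0,\text{ and }B_iv=0,\ \ell_iv\ge0\text{ for all }i\in I\}.
\]
We call $I$ \emph{reduced} if $\ell_iv=0$ for all $i\in I$ and $v\in R(I)$.

\begin{lemma}\label{lem:reduced}
Let $I$ be reduced and let $x$ be a real solution of $\Phi_I$. Then $\Phi_I$ has a small solution $a$ such that $x-a\in R(I)\cap\N^n$ and $f_i(a)=f_i(x)$ for all $i\in I$.
\end{lemma}
\begin{proof}
Put $\Delta=n!\,G^n$ and $z=\max_{i\in I}\|B_ix\|_\infty$, with $z=0$ if $I$ is empty. Write $R(I)=\{v:Ev\le0\}$. The rows of $E$ are those of $A$, the negated unit vectors, and the rows of $\pm B_i$ and $-\ell_i$ for $i\in I$. By (N3), every entry of $Ex$ is at most $G+z$.

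Since $I$ is reduced, Lemma~\ref{lem:poly}(3) applies to each $\ell_i$ with $i\in I$, and gives $\ell_ix\le n\Delta(G+z)$. Also $\ell_ix\ge-G$. Hence
\[
1+|\ell_ix|\le2n\Delta G(1+z).
\]
Substituting this in (N3) gives $1+z\le4n\Delta G^2(1+z)^{1-\delta}$, so that
\[
1+z\le(4n\Delta G^2)^{1/\delta}.
\]
Thus there is a small integer $Z$ such that $x$ lies in the polyhedron
\[
P'=\{y : y\ge0,\ Ay\le b,\text{ and }\|B_iy\|_\infty\le Z,\ |\ell_iy|\le Z\text{ for all }i\in I\}.
\]

Decompose $x=a+\sum_j\alpha_jr_j$ in $P'$ by Lemma~\ref{lem:poly}(2). The point $a$ is small. Each $r_j$ is a recession direction of $P'$, so $r_j\in R(I)$, and $B_ir_j=0$ and $\ell_ir_j=0$ for $i\in I$. By (N1), $f_i(a)=f_i(x)$.\qed
\end{proof}

\begin{theorem}\label{thm:convex}
Under the promise that all polynomials are admissible, satisfiability of convex constraints is NP-complete.
\end{theorem}
\begin{proof}
Hardness holds already for $m=0$. For membership we use the following procedure, starting from $I=\{1,\dots,m\}$.
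\begin{enumerate}
\item Non-deterministically go to step 2 or step 3.
\item Guess $i\in I$ and a small $v\in\N^n$. Check with (T1) that $v\in R(I)$ and $\ell_iv>0$, and reject otherwise. Remove $i$ from $I$ and return to step 1.
\item Guess a small $a\in\N^n$. Accept if and only if $a$ satisfies $\Phi_I$, using (T2).
\end{enumerate}
Step 2 succeeds at most $m$ times, so the running time is polynomial.

For soundness, consider a successful execution of step 2 and an integer solution $y$ of $\Phi_{I\setminus\{i\}}$. By (N1), $y+tv$ is again such a solution for every $t\in\N$. By (N2), it also satisfies $f_i\le0$ when $t$ is large. So $\Phi_I$ is satisfiable. Working backwards from $a$, we find that $\Phi$ is satisfiable.

For completeness, suppose that $\Phi$ is satisfiable. If $I$ is not reduced, some $\ell_i$ with $i\in I$ is positive on one of the small integer generators of $R(I)$ given by Lemma~\ref{lem:poly}(1). So step 2 can be repeated until $I$ is reduced. An integer solution of $\Phi$ also solves $\Phi_I$, and Lemma~\ref{lem:reduced} turns it into a small integer solution of $\Phi_I$.\qed
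\end{proof}

\section{Satisfiability of Reverse Convex Constraints}\label{sec:reverse}

Reverse convex constraints do have small solutions. As in \cite{rhk}, we obtain one by cutting down the large coefficients in a decomposition of a given solution. We cap each coefficient separately, after fixing the signs of the linear forms in the normal forms. The argument does not need the removed sets to be defined by polynomials.

\begin{lemma}\label{lem:trunc}
Let $A,b,M_1,\dots,M_m$ have integer entries of absolute value at most $G\geq1$, and let $0<\delta\le1$. Let $S_1,\dots,S_m\subseteq\R^n$ satisfy the following conditions.
\begin{itemize}
\item[(a)] If $y\in S_i$ and $M_iv\ge0$, then $y+v\in S_i$.
\item[(b)] If $y\in S_i$ and $y\ge0$, then every entry of $M_iy$ is at least $-G(1+\|y\|_\infty)^{1-\delta}$.
\end{itemize}
Suppose that $x\ge0$, $Ax\le b$ and $x\notin\bigcup_iS_i$. Then there is a point $x'$ with the same three properties such that $x-x'\in\N^n$ and $\|x'\|_\infty\le(2nG)^{O(n/\delta)}$.
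\end{lemma}
\begin{proof}
For each row $\mu$ of each $M_i$, add to the system $y\ge0$, $Ay\le b$ the inequality $\mu y\le0$ if $\mu x\le0$, and $\mu y\ge0$ otherwise. The resulting polyhedron $P'$ contains $x$. Decompose $x=a+\sum_j\alpha_jr_j$ in $P'$ by Lemma~\ref{lem:poly}(2), with $\Delta=n!\,G^n$. Let $T$ be the least positive integer with $T^\delta>4n\Delta G$, and put
\[
x'=a+\sum_{j=1}^n\min\{\alpha_j,T\}\,r_j .
\]
Then $x'\in P'$, $x-x'\in\N^n$ and $1+\|x'\|_\infty\le4n\Delta T$. Suppose that $x'\in S_i$. There are two cases.
\begin{enumerate}
\item $M_ir_j\ge0$ for every $j$ with $\alpha_j>T$. Then $M_i(x-x')\ge0$, and (a) gives $x\in S_i$, a contradiction.
\item $\mu r_j<0$ for some row $\mu$ of $M_i$ and some $j$ with $\alpha_j>T$. Since $r_j$ is a recession direction of $P'$, the inequality added for $\mu$ was $\mu y\le0$. So $\mu$ is non-positive on $a$ and on all of $r_1,\dots,r_n$. The number $\mu r_j$ is an integer, and hence $\mu x'\le-T$. Now (b) gives $T\le4n\Delta G\,T^{1-\delta}$, contradicting the choice of $T$.\qed
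\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:reverse}
Under the promise that all polynomials are admissible, every satisfiable reverse convex constraint has a solution in $\N^n$ of polynomial bit length, and satisfiability is NP-complete.
\end{theorem}
\begin{proof}
Put $S_i=\{y:f_i(y)\le0\}$, and let $M_i$ consist of the rows of $B_i$, $-B_i$ and $\ell_i$. Condition (a) is (N1). Since $|\ell_iy|\le nG\|y\|_\infty$, condition (b) follows from (N3) once $G$ is replaced by $nG^2$. Lemma~\ref{lem:trunc} provides a small integer solution, which is guessed and then checked with (T2). Hardness again holds for $m=0$.\qed
\end{proof}

\begin{corollary}
Fix finitely many non-empty closed convex semialgebraic sets, defined over $\mathbb{Q}$, whose recession cones are rational polyhedra. Satisfiability over $\N$ of linear systems conjoined with atoms $(x_{i_1},\dots,x_{i_k})\notin C$, where $C$ is one of these sets, is NP-complete.
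\end{corollary}
\begin{proof}
Write the recession cone of $C$ as $\{v:Mv\ge0\}$ with $M$ an integer matrix. This gives (a). Let $\psi(\rho)$ be the maximum of $0$ and of the entries of $-My$, over all $y\in C$ with $\|y\|_\infty\le\rho$. If $y_h\in C$, $\|y_h\|_\infty\le\rho_h$ and $\rho_h\to\infty$, then every limit point of $y_h/\rho_h$ is a recession direction. Hence $\psi(\rho)=o(\rho)$.

A semialgebraic function of one variable is eventually zero or asymptotic to $c\rho^q$ for some $c\neq0$ and rational $q$ \cite{bcr}. So $\psi(\rho)\le G(1+\rho)^{1-\delta}$ for constants $G$ and $\delta>0$, which is (b). Both conditions pass to the subset of $\R^n$ defined by an atom, after multiplying $G$ by the arity. Lemma~\ref{lem:trunc} gives a small solution, and membership of an integer point in $C$ can be tested in polynomial time.\qed
\end{proof}

\section{Size of Solutions and Limits of the Results}\label{sec:size}

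\subsection{Bounded Sets and Minimisers}

Lemma~\ref{lem:reduced} concerns real solutions, so it also has consequences for continuous and mixed-integer programming. The first says that doubly exponential points occur only in unbounded solution sets.

\begin{corollary}
If the set of real solutions of a convex constraint is bounded, or if its set of integer solutions is finite and non-empty, then every real solution is small.
\end{corollary}
\begin{proof}
We may assume that there is a real solution. Let $I=\{1,\dots,m\}$. By (N1), a non-zero integer vector in $R(I)$ would generate an unbounded sequence of solutions from any given one, preserving integrality. So $R(I)=\{0\}$. Then $I$ is reduced, and $x=a$ in Lemma~\ref{lem:reduced}.\qed
\end{proof}

The second extends the solution bound of \cite{ssw} from convex to quasiconvex polynomials, and allows integer variables.

\begin{corollary}
Let $f$ be a polynomial that is quasiconvex on $\R^n$ and given by a term. Let $P\subseteq\R^n$ be a rational polyhedron, and let $X=P\cap(\Z^p\times\R^{n-p})$ with $0\le p\le n$. If $X\neq\emptyset$ and $f$ is bounded below on $X$, then $f$ attains its minimum over $X$ at a point of norm $2^{L^{O(1)}}$, where $L$ is the length of $f$ and $P$.
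\end{corollary}
\begin{proof}
We may treat the orthants separately, so assume $P=\{x\ge0:Ax\le b\}$. By Lemma~\ref{lem:poly}(2), $X$ contains a small point $a_0$. Choose a small integer $c\ge f(a_0)$, and consider the convex constraint $x\in P\wedge f(x)-c\le0$. Its index set is reduced. Otherwise (N2) would give an integer vector $v$ with $a_0+tv\in X$ for all $t\in\N$ and $f(a_0+tv)\to-\infty$.

By Lemma~\ref{lem:reduced}, every value of $f$ on $X$ that is at most $c$ is taken within a fixed ball of small radius. The intersection of $X$ with that ball is compact.\qed
\end{proof}

\subsection{Quadratic Forms}

For epigraphs of quadratic forms, Theorems~\ref{thm:convex} and~\ref{thm:reverse} cover every decidable case.

\begin{proposition}
Let $\mathcal Q$ be a finite set of integer quadratic forms. Consider linear systems over $\Z$ conjoined with atoms $q(x_{i_1},\dots,x_{i_k})\le z$, where $q\in\mathcal Q$ and $z$ is a variable. Satisfiability is NP-complete if all the forms are positive semidefinite or all are negative semidefinite. It is undecidable otherwise.
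\end{proposition}
\begin{proof}
In the first two cases, guess the signs of the variables. Then apply Theorem~\ref{thm:convex} to the polynomials $q-z$, or Theorem~\ref{thm:reverse} to the polynomials $z-q+1$.

Otherwise there are $q,q'\in\mathcal Q$ and integer vectors $a,a'$ with $c=q(a)>0$ and $c'=q'(a')<0$. With auxiliary variables for the linear terms, the atoms $q(ya)\le cz$ and $q'(ya')\le c'z$ together express $z=y^2$. Squaring defines multiplication, so the problem is undecidable by Matiyasevich's theorem \cite{mat}.\qed
\end{proof}

\section{Logical Consequences}\label{sec:logic}

Both theorems extend to Boolean combinations of linear and polynomial atoms, provided the polynomial atoms all have the same direction and occur only positively. One guesses which atoms hold and applies the procedure to their conjunction.

They also extend to QFBAPA, the quantifier-free logic of finite sets with Boolean operations, cardinalities and linear arithmetic \cite{kr}.

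\begin{corollary}
Extend QFBAPA by positive occurrences of atoms $f(|S_1|,\dots,|S_k|)\le0$, where the $S_i$ are set expressions and $f$ is promised to be admissible. Satisfiability is NP-complete. The same holds if the added atoms are instead all of the form $f(|S_1|,\dots,|S_k|)\ge0$.
\end{corollary}
\begin{proof}
We use the reduction of \cite{kr}. Rewrite inclusions and equalities of sets as cardinality constraints, and let $S_1,\dots,S_h$ be all the set expressions that occur, including the universe. In any model, $(|S_1|,\dots,|S_h|)$ is a non-negative integer combination of $0/1$ vectors, one for each Venn region. By \cite{es}, the same vector is such a combination of at most $2h\log_2(4h)$ of them. Guess these regions and introduce a variable for the size of each. The cardinalities keep their values, so the polynomial atoms are unaffected. Now apply Theorem~\ref{thm:convex} or~\ref{thm:reverse}. Hardness is inherited from QFBAPA.\qed
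\end{proof}

For example, let $P$ and $Q$ be disjoint, and let $D=P^2\cup(P\times Q)\cup Q^2$. There is a function $h$ with $S\subseteq h[D]$ exactly when $|S|\le|P|^2+|P||Q|+|Q|^2$, and the right-hand side is convex. So QFBAPA remains in NP when conjoined with any number of such image constraints, each with its own function symbol. For images of $P\times Q$ alone, satisfiability is NEXPTIME-complete \cite{cantone}.

\section{Conclusion}\label{sec:conclusion}

Linear integer arithmetic remains in NP when one adds the sublevel sets of admissible polynomials, or when one adds their complements. Both results follow from a normal form of polynomial size for these sublevel sets. Two cases remain open: quasiconvex polynomials with binary exponents, and polynomials that are quasiconvex only on the non-negative orthant. Our proof for kind (Q) uses both the polynomial bound on the degree and quasiconvexity along entire lines.

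\end{document}
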